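# A short proof of almost complete convergence for functional relative error regression under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mechab, Hamidi and Benaissa (2019) state a rate of almost complete convergence for the kernel estimator of the relative error regression, with a functional covariate and a censored response. We give a short proof under their assumptions, which include independent observations, uniformly bounded inverse moments, bounded lifetimes, and independent censoring that exceeds the upper endpoint of the lifetimes with positive probability. When the censoring times are revealed in increasing order, a stopped martingale links the censored sums to the uncensored ones. The only outside tool is Freedman's inequality, and no convergence theorem for the Kaplan–Meier estimator is needed. Under their further regularity conditions, the same lemma gives their asymptotic normality theorem, after a correction of its centering and variance.

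**Keywords:** Censoring · Functional data analysis · Kaplan–Meier weights · Martingale · Relative error regression.

**Mathematics Subject Classification:** Primary 62G05, 62G20 · Secondary 62N01.

## 1. Introduction

Nonparametric functional regression predicts a real response from a random curve by averaging over nearby curves; see Ferraty and Vieu (2006). For a positive response, the squared relative error (Park and Stefanski, 1998) is a loss that limits the influence of large outliers. Demongeot et al. (2016) studied the corresponding functional kernel estimator, and Mechab et al. (2019) extended it to censored responses by means of Kaplan–Meier weights. The main result of the latter paper, its Theorem 3.1, is a rate of almost complete convergence.

The published proof introduces a pseudo-estimator based on the true censoring distribution and splits the error into six terms. It passes to the actual estimator through an iterated logarithm bound for the Kaplan–Meier estimator, quoted from Deheuvels and Einmahl (2000). Boucetta et al. (2023) follow the same plan for truncated and censored data. The quoted bound is almost sure, which is weaker than almost complete. Moreover, the proof of Lemma 3.4 in Mechab et al. (2019) divides by the Kaplan–Meier survival function at the upper endpoint of the lifetimes, where it is zero by definition.

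The endpoint is a known difficulty, since uniform rates on the whole support depend on tail conditions (Chen and Lo, 1997). For vector covariates, Maillot and Viallon (2007) either stop before the endpoint or add integrability and bandwidth conditions. The result closest to our key lemma is the Bernstein-type inequality of Goldberg (2019). It relies on the Kaplan–Meier inequality of Bitouzé et al. (1999) and requires an atom at the endpoint, which the present model excludes.

In this paper, we compare the censored sums directly with the uncensored ones. The consistency proof then needs no pseudo-estimator, and never has to show that the censoring distribution is well estimated. Two ideas are borrowed: the redistribution of mass to the right (Efron, 1967), and the representation of a weighted sum as a complete-data sum plus a censoring martingale (Robins and Rotnitzky, 1992; Bang and Tsiatis, 2000). We use them in an exact discrete form, through the standard device of revealing a random permutation one entry at a time. A related finite-population martingale for the logrank test appears in Li and Small (2021).

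Section 2 defines the estimator, Section 3 states the assumptions and results, and Section 4 concludes. The appendix contains the remaining proofs.

## 2. Description of the Model and Estimator

### 2.1 Relative error regression

Let $(X_i,Y_i)$ be independent copies of a pair $(X,Y)$ in $\mathcal F\times(0,\infty)$, where $(\mathcal F,d)$ is a semi-metric space. The predictor with least mean squared relative error is

$$r(x)=\frac{g_1(x)}{g_2(x)},\qquad g_l(x)=\mathrm E[Y^{-l}\mid X=x].$$

### 2.2 The estimator under random censorship

The censoring times $C_i$ are independent and identically distributed, and independent of the pairs. The distribution functions $F$ of $Y$ and $G$ of $C_1$ are continuous, so ties have probability zero. Write $\bar G=1-G$. As in Mechab et al. (2019), we assume throughout that

$$\tau=\sup\{y:F(y)<1\}<\infty,\qquad q=\bar G(\tau)>0.$$

One observes $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathrm I_{\{Y_i\le C_i\}}$. The Kaplan and Meier (1958) estimator $\bar G_n$ of $\bar G$ has left limits

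$$\bar G_n(s-)=\prod_{i:\ T_i<s,\ \delta_i=0}\left(1-\frac1{\#\{k:T_k\ge T_i\}}\right),\qquad s\le \max_i T_i. \tag{1}$$

For a kernel $K$ and a bandwidth $h=h_n$, put $K_i=K(d(x,X_i)/h)$. With the convention $0/0=0$, the estimator is

$$\widehat r_n(x)=\frac{\sum_{i=1}^n W_iK_iY_i^{-1}}{\sum_{i=1}^n W_iK_iY_i^{-2}},\qquad W_i=\frac{\delta_i}{\bar G_n(T_i-)}. \tag{2}$$

It depends only on the observations, because $Y_i=T_i$ whenever $W_i\ne0$.

Mechab et al. (2019) write $\bar G_n(T_i)$ in place of $\bar G_n(T_i-)$. This gives the same weights except at the largest observation, where their denominator is zero. Our results hold whether that term is defined as in (2) or deleted; see Remark 2.

## 3. Assumptions and Main Results

### 3.1 Consistency: almost complete convergence

Fix $x\in\mathcal F$ and a neighborhood $N_x$ of $x$. The letters $\kappa,\kappa'$ stand for positive constants.

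- **(H1)** $\phi_x(h)=\mathrm P(d(x,X)<h)$ is positive for $h>0$ and tends to $0$ as $h\to0$.
- **(H2)** For $l=1,2$ there is $k_l>0$ such that $|g_l(u)-g_l(u')|\le\kappa' d^{k_l}(u,u')$ for $u,u'\in N_x$.
- **(H3)** $K$ is measurable, vanishes outside $(0,1)$, and satisfies $\kappa\le K\le\kappa'$ on $(0,1)$.
- **(H4)** $h\to0$ and $\log n/(n\phi_x(h))\to0$.
- **(H5)** $\mathrm E[Y^{-m}\mid X=u]\le\kappa'$ for all $m\ge2$ and $u\in N_x$.

**Remark 1.** These are the hypotheses of Mechab et al. (2019). We have made explicit two points on which their proofs rely: the pairs are independent, and (H5) holds near $x$. For $0<y<1$, (H5) gives $\mathrm P(Y\le y,\,X\in N_x)\le\kappa' y^m$ for every $m\ge 2$. Hence $Y\ge1$ almost surely on $\{X\in N_x\}$.

Rescaling $K$ does not change (2), so we take $K\le1$. Writing $\phi=\phi_x(h)$, we then have, for small $h$ and $l=1,2$,

$$0\le K_iY_i^{-l}\le K_i\le1\ \text{ almost surely},\qquad \kappa\phi\le \mathrm E[K_1]\le\phi. \tag{3}$$

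**THEOREM 3.1.** *Under (H1)–(H5),*

$$|\widehat r_n(x)-r(x)|=O(h^{k_1})+O(h^{k_2})+O\left(\sqrt{\frac{\log n}{n\phi_x(h)}}\right)$$

*almost completely. That is, for some $\eta>0$,*

$$\sum_n\mathrm P\left(|\widehat r_n(x)-r(x)|>\eta\left(h^{k_1}+h^{k_2}+\sqrt{\frac{\log n}{n\phi_x(h)}}\right)\right)<\infty.$$

The proof rests on one lemma, which follows the weights through time. Put

$$W_i(s)=\frac{\mathrm I_{\{C_i\ge Y_i\wedge s\}}}{\bar G_n((Y_i\wedge s)-)},\qquad \nu_n(s)=\frac{\#\{i:s\le C_i<\tau\}}n\le1.$$

Thus $W_i(-\infty)=1$ and $W_i(\tau)=W_i$.

**LEMMA 3.2.** *In the model of Section 2, there is a constant $A$, depending only on $q$, with the following property. Let $a_i\in[-1,1]$ be a measurable function of $(X_i,Y_i)$ for each $i\le n$, let $L\ge1$ be an integer, and let $-\infty\le t<\tau$. Outside an event of probability at most $3e^{-L}+2e^{-nq/12}$, we have $\max_iW_i\le AL$ and*

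$$\sup_{t\le s\le\tau}\left|\sum_{i=1}^n a_i\big(W_i(s)-W_i(t)\big)\right|\le A\left(\sqrt{L\,\nu_n(t)\sum_{i=1}^n a_i^2}+L\right).$$

Theorem 3.1 uses only the case $t=-\infty$, $s=\tau$, through the following consequence.

**COROLLARY 3.3.** *Suppose that (3) holds. Let $l\in\{1,2\}$ and let $L$ be an integer with $1\le L\le n\phi$. Outside an event of probability at most $5e^{-L}+2e^{-nq/12}$,*

$$\left|\sum_{i=1}^nW_iK_iY_i^{-l}-n\mathrm E[K_1Y_1^{-l}]\right|\le4(1+A)\sqrt{n\phi L}.$$

**Remark 2.** On the event of Lemma 3.2, deleting one term changes $\sum_i a_iW_i$ by at most $AL$. Every bound we use for these sums therefore survives the deletion of the largest observation, with $2A$ in place of $A$.

### 3.2 Asymptotic normality

This subsection is not needed for Theorem 3.1. It applies the same lemma to the second theorem of Mechab et al. (2019), under the following conditions.

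- **(C1)** (H1) holds, and $\phi_x(sh)/\phi_x(h)\to\chi_x(s)$ as $h\to0$, for each $s\in[0,1]$.
- **(C2)** For $l=1,2$, the function $\Psi_l(u)=\mathrm E[g_l(X)-g_l(x)\mid d(x,X)=u]$, with $\Psi_l(0)=0$, is differentiable at $0$.
- **(C3)** (H3) holds and $K$ has a bounded derivative on $(0,1)$.
- **(C4)** $n\phi_x(h)\to\infty$.
- **(C5)** For $m=2,3,4$, the function $\gamma_m(u)=\mathrm E[Y^{-m}/\bar G(Y)\mid X=u]$ is continuous at $x$.

Define

$$r_h=\frac{\mathrm E[K_1Y_1^{-1}]}{\mathrm E[K_1Y_1^{-2}]},\qquad M_j=K^j(1-)-\int_0^1(K^j)'(s)\chi_x(s)\,\mathrm ds,\quad j=1,2,$$

and $\gamma=\gamma_2(x)-2r(x)\gamma_3(x)+r^2(x)\gamma_4(x)$.

**THEOREM 3.4.** *Assume (C1)–(C5), (H5) and $h\to0$. Then $r_h=r(x)+O(h)$ and*

$$\sqrt{n\phi_x(h)}\,\big(\widehat r_n(x)-r_h\big)\xrightarrow{\mathcal D}\mathrm N\left(0,\frac{M_2\,\gamma}{M_1^2\,g_2^2(x)}\right).$$

*In particular, $r_h$ can be replaced by $r(x)$ if $nh^2\phi_x(h)\to0$.*

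**Remark 3.** Mechab et al. (2019) use (H5) and $h\to0$ in the proof of their Theorem 3.6 without listing them. Their statement also omits the factor $g_2^{-2}(x)$ and centers at $r(x)$ for every bandwidth. In that form it is false, for two reasons.

(i) Doubling all lifetimes and censoring times preserves the assumptions and multiplies their standardized statistic by four. Its limit cannot be $\mathrm N(0,1)$ in both models.

(ii) Let $X,U$ be independent and uniform on $(0,1)$. Take $Y=1+X+U$, exponential censoring, $x=0$, and $K(u)=1+u$ on $(0,1)$. The assumptions hold, and $r(u)=(1+u)(2+u)\log\frac{2+u}{1+u}$ has $r'(0)>0$. Since $r_h$ is the mean of $r$ over $(0,h)$ with weight $K(u/h)g_2(u)$, the bias $r_h-r(0)$ has exact order $h$. For $h=n^{-1/4}$, the standardized bias tends to infinity.

**PROOF OF THEOREM 3.4.** Fubini's theorem and dominated convergence give, as in Ferraty et al. (2007),

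$$\mathrm E[K_1^j]=K^j(1-)\phi-\int_0^1(K^j)'(s)\phi_x(sh)\,\mathrm ds=\phi\,(M_j+o(1)), \tag{4}$$

and $M_1>0$ by (3). By (C2), $\mathrm E[K_1Y_1^{-l}]=(g_l(x)+O(h))\mathrm E[K_1]$, so $r_h=r(x)+O(h)$. Corollary 3.3 with $L=\lfloor\sqrt{n\phi}\rfloor$ shows that $(n\phi)^{-1}\sum_iW_iK_iY_i^{-2}\to M_1g_2(x)>0$ in probability. Whenever this sum is positive,

$$\widehat r_n(x)-r_h=\frac{\sum_iW_i\xi_i}{\sum_iW_iK_iY_i^{-2}},\qquad \xi_i=K_i\,(Y_i^{-1}-r_hY_i^{-2}).$$

Slutsky's theorem and the next lemma finish the proof. ∎

**LEMMA 3.5.** *Under the assumptions of Theorem 3.4, $(n\phi)^{-1/2}\sum_iW_i\xi_i\xrightarrow{\mathcal D}\mathrm N(0,M_2\gamma)$.*

## 4. Concluding Remarks

Each censoring removes a uniformly chosen member of the risk set and shares its weight among the others. While the risk set is large, this changes a weighted sum by a martingale difference that is bounded with high probability. Once the risk set is small, little weight is left to move. In the model of Section 2, these two facts replace the asymptotic theory of the Kaplan–Meier estimator, and they cover the whole support without an additional tail condition.

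## Appendix

We use the martingale form of Bernstein's inequality (Freedman, 1975, Theorem 1.6). Let $D_1,D_2,\dots$ be finitely many martingale differences with $|D_j|\le b$, whose conditional variances sum to at most a constant $v$. Then, for $y>0$,

$$\mathrm P\Big(\max_k\Big|\sum_{j\le k}D_j\Big|\ge y\Big)\le2\exp\left(-\frac{y^2}{2(v+by)}\right). \tag{5}$$

For $y=\sqrt{2vL}+2bL$, the right side is at most $2e^{-L}$.

**Proof of Theorem 3.1.** By (H2), $\mathrm E[K_1Y_1^{-l}]=\mathrm E[K_1g_l(X_1)]=(g_l(x)+O(h^{k_l}))\mathrm E[K_1]$. Apply Corollary 3.3 with $L=\lceil2\log n\rceil$, which is at most $n\phi$ for large $n$ by (H4), and divide by $n\mathrm E[K_1]\ge\kappa n\phi$. Outside an event of probability $O(n^{-2})$,

$$\frac1{n\mathrm E[K_1]}\sum_{i=1}^nW_iK_iY_i^{-l}=g_l(x)+O(h^{k_l})+O\left(\sqrt{\frac{\log n}{n\phi}}\right),\qquad l=1,2,$$

with nonrandom constants. The errors tend to zero and $g_2(x)>0$, so taking the ratio proves the theorem. ∎

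**Proof of Lemma 3.2.** Let $c_1<\dots<c_n$ be the ordered values of all the $C_i$, observed or not, and define $\pi_j$ by $C_{\pi_j}=c_j$. Let $J=\#\{j:c_j<\tau\}$. The variable $n-J$ is binomial with mean $nq$. By (5) with $b=1$, $v=nq$ and $y=nq/2$, we have $n-J\ge nq/2$ except with probability at most $2e^{-nq/12}$.

Condition on all the pairs $(X_i,Y_i)$ and on values $c_1,\dots,c_n$ with $n-J\ge nq/2$. The $a_i$ and $\nu_n(t)$ are now constants, and $\pi$ is a uniform random permutation. At step $j=1,\dots,J$ we reveal $\pi_j$. Write $\mathrm E_j$ for expectation given the earlier steps. The risk set

$$\mathcal R_j=\{i:T_i\ge c_j\}=\{i:Y_i\ge c_j\}\setminus\{\pi_1,\dots,\pi_{j-1}\},\qquad R_j=\#\mathcal R_j,$$

is known before step $j$. Each of its members equals $\pi_j$ with the same probability

$$p_j=\frac1{n-j+1}\le\frac2{nq}.$$

By (1), the weights $W_i(s)$ change only when $s$ passes a value $c_j$ with $\pi_j\in\mathcal R_j$. Just before this, all members of $\mathcal R_j$ have the same weight. The weight of $\pi_j$ then drops to zero, and the other weights in $\mathcal R_j$, if any, are multiplied by $R_j/(R_j-1)$. In particular, the total weight never increases.

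Call step $j$ *early* if $R_j>L$, and *late* otherwise. The risk sets decrease, so the early steps come first. Put $S(s)=\sum_ia_iW_i(s)$.

*(a) The early weights are bounded.* Set $w_1=1$. Let $w_{j+1}=w_jR_j/(R_j-1)$ if step $j$ is early and $\pi_j\in\mathcal R_j$, and let $w_{j+1}=w_j$ otherwise. Then $w_j$ is the common weight in $\mathcal R_j$ before each early step and before the first late step. For an integer $R>L$,

$$\left(\frac R{R-1}\right)^L\le e^{L/(R-1)}\le1+\frac{2L}{R-1}\le1+\frac{4L}R.$$

Since $\pi_j\in\mathcal R_j$ has probability $p_jR_j$, we get $\mathrm E_j[w_{j+1}^L]\le(1+4Lp_j)\,w_j^L$. Hence $\mathrm E[w_{J+1}^L]\le e^{8L/q}$. By Markov's inequality, except with probability at most $e^{-L}$,

$$w_1\le\dots\le w_{J+1}\le\beta:=e^{1+8/q}. \tag{6}$$

*(b) The early steps form a martingale.* Let $\bar a_j$ be the mean of the $a_i$ over $\mathcal R_j$. At an early step with $\pi_j\in\mathcal R_j$, the sum $S$ changes by

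$$-w_ja_{\pi_j}+\frac{w_j}{R_j-1}\,(R_j\bar a_j-a_{\pi_j})=\frac{w_jR_j}{R_j-1}\,(\bar a_j-a_{\pi_j}).$$

Let $D_j$ be this quantity if $R_j>L$, $w_j\le\beta$ and $\pi_j\in\mathcal R_j$, and let $D_j=0$ otherwise. The first two conditions are decided before step $j$, and all members of $\mathcal R_j$ are equally likely to be drawn. Therefore

$$\mathrm E_j[D_j]=0,\qquad|D_j|\le4\beta,\qquad \mathrm E_j[D_j^2]\le4\beta^2p_j\sum_{i\in\mathcal R_j}(a_i-\bar a_j)^2\le\frac{8\beta^2}{nq}\sum_{i=1}^na_i^2.$$

Apply (5) to the $n\nu_n(t)$ steps with $t\le c_j<\tau$. Except with probability at most $2e^{-L}$,

$$\sup_{t\le s\le\tau}\Big|\sum_{j:\ t\le c_j<s}D_j\Big|\le\frac{4\beta}{\sqrt q}\sqrt{L\,\nu_n(t)\sum_ia_i^2}+8\beta L. \tag{7}$$

When (6) holds, the sum on the left is exactly the contribution of the early steps to $S(s)-S(t)$.

*(c) The late steps move little weight.* Assume (6). At the first late step, if there is one, the risk set has at most $L$ members and total weight at most $\beta L$. From then on only these weights change. They stay nonnegative and their total does not increase. Hence the late steps contribute at most $2\beta L$ to $|S(s)-S(t)|$, and no weight ever exceeds $\beta L$.

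Adding this bound to (7) proves the lemma with $A=10\beta/\sqrt q$. ∎

**Proof of Corollary 3.3.** By (3), the independent variables $a_i=K_iY_i^{-l}$ lie in $[0,1]$ and satisfy $\mathrm{Var}(a_i)\le\mathrm E[a_i]\le\phi$. By (5), except with probability at most $2e^{-L}$,

$$\Big|\sum_ia_i-n\mathrm E[a_1]\Big|\le\sqrt{2n\phi L}+2L\le4\sqrt{n\phi L}.$$

In that case $\sum_ia_i^2\le\sum_ia_i\le5n\phi$. On the event of Lemma 3.2 with $t=-\infty$, we then have

$$\Big|\sum_ia_i(W_i-1)\Big|\le A\big(\sqrt{5n\phi L}+L\big)\le4A\sqrt{n\phi L}.$$

Adding the two bounds proves the corollary, and so completes the proof of Theorem 3.1. ∎

**Proof of Lemma 3.5.** For large $n$ we have $1\le r_h\le\tau$, so $|\xi_i|\le\tau K_i$. Hence $\sum_i|\xi_i|$ and $\sum_i\xi_i^2$ are $O_{\mathrm P}(n\phi)$. Also $\mathrm E[\xi_i]=0$ by the definition of $r_h$. We shall replace the $W_i$ by the independent weights

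$$V_i(t)=\mathrm I_{\{C_i\ge Y_i\wedge t\}}/\bar G(Y_i\wedge t).$$

Fix $t<\tau$. Let $N=\#\{i:Y_i>t\}$, so that $N/n\to1-F(t)>0$ almost surely, and let $H_n(s)=N^{-1}\#\{i:Y_i>t,\ C_i\ge s\}$. For $a_i=\mathrm I_{\{Y_i>t\}}$ and $s\le t$, we have $\sum_ia_iW_i(s)=NH_n(s)/\bar G_n(s-)$. Lemma 3.2, started from $-\infty$, therefore gives

$$\sup_{s\le t}\left|\frac{H_n(s)}{\bar G_n(s-)}-1\right|=O_{\mathrm P}(n^{-1/2}).$$

Given the $Y_i$, the function $H_n$ is the empirical survival function of $N$ independent draws from $G$. So $\sup_s|H_n(s)-\bar G(s)|=O_{\mathrm P}(n^{-1/2})$ by Kolmogorov's theorem. As $\bar G\ge q$ on $(-\infty,\tau]$, it follows that $\sup_{s\le t}|1/\bar G_n(s-)-1/\bar G(s)|=O_{\mathrm P}(n^{-1/2})$. Since $\phi\to0$,

$$\sum_i\xi_i\big(W_i(t)-V_i(t)\big)=O_{\mathrm P}(\sqrt n\,\phi)=o_{\mathrm P}(\sqrt{n\phi}). \tag{8}$$

This holds for each fixed $t<\tau$. By a diagonal choice, the sum in (8) remains $o_{\mathrm P}(\sqrt{n\phi})$ along some nonrandom sequence $t=t_n<\tau$ with $t_n\to\tau$.

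Next, $\mathrm E[\nu_n(t_n)]=G(\tau)-G(t_n)\to0$. Apply Lemma 3.2 with $a_i=\xi_i/\tau$ and $t=t_n$. For each fixed $L$ its bound is $o_{\mathrm P}(\sqrt{n\phi})$, and $L$ may be arbitrarily large. Thus

$$\sum_i\xi_i\big(W_i-W_i(t_n)\big)=o_{\mathrm P}(\sqrt{n\phi}). \tag{9}$$

Finally, the variables $\xi_iV_i(t_n)$ are independent, identically distributed and bounded by $\tau/q$. They are centered, because $\mathrm E[V_i(t_n)\mid X_i,Y_i]=1$. By the continuity of $G$, (C5) and (4), their variance is

$$\mathrm E\left[\frac{\xi_1^2}{\bar G(Y_1\wedge t_n)}\right]=\mathrm E\left[K_1^2\,(\gamma_2-2r_h\gamma_3+r_h^2\gamma_4)(X_1)\right]+o(\phi)=\phi\,(M_2\gamma+o(1)).$$

The summands are bounded and $n\phi\to\infty$, so Lindeberg's theorem gives $(n\phi)^{-1/2}\sum_i\xi_iV_i(t_n)\xrightarrow{\mathcal D}\mathrm N(0,M_2\gamma)$. If $\gamma=0$, this follows from Chebyshev's inequality instead. Together with (8) and (9), this proves the lemma. ∎
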